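\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}
\usepackage[numbers]{natbib}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cD}{\mathcal{D}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title{Secure Logistic Regression with Public Iterates and\\ Polylogarithmic Secure Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parties who hold different cases and want a joint logistic regression usually face a choice. They can exchange the iterates of Newton's method, which is cheap but discloses more than the estimate. Or they can hide the iterates, and pass every case through a secure computation. We show that the iterates can be published with no loss of privacy. Our first result is a randomized Newton method whose whole trajectory can be simulated from its final output, up to statistical distance $2^{-\lambda}$. After initialization, each step is corrected with the help of about $\lambda$ hidden random cases, and all sums over the data are computed locally and in the clear. With $n$ cases and tolerance $\epsilon$, the secure computation has size polynomial in the dimension, the condition number, a bound on the coefficients, $\lambda$, $\log(1/\epsilon)$ and $\log n$. Given private information retrieval, the total communication obeys the same bound, with no fully homomorphic encryption. Our second result is that so little communication requires a computational assumption. Under unconditional security a party must transmit essentially all of its data, even to a trusted helper.\\

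{\bf Keywords:} Distributed analysis; Exact simulation; Logistic regression; Secure multiparty computation; Sublinear communication.
\end{abstract}

\section{Introduction}

Hospitals, banks and statistical agencies often record the same variables on different people. Each would gain from a model fitted to all of the records, yet they are seldom free to pool them. For linear regression the obstacle is mild. Every owner reduces its data to $X^TX$ and $X^Ty$ on its own machine, and only these summaries enter a secure computation. Logistic regression has no such summaries, and the fitting process must return to the data at each new value of the parameter.

The literature has responded in two ways. One line of work publishes the current parameter, lets each owner compute its gradient and Hessian locally, and combines these securely, e.g., see~\cite{fns,glore,privlogit}. The cryptographic work hardly depends on the number of cases $n$, but the iterates carry information that the final estimate does not. The first Newton step from zero, for instance, is a least squares fit. Fienberg, Hall and Nardi~\cite{fhn} objected to this leakage and gave protocols that keep the iterates in random shares. An owner then cannot evaluate the logistic function even on its own cases, so each pass costs $n$ secure evaluations. Later protocols have made these evaluations much cheaper~\cite{secureml,agarwal}, but they still perform one for every case.

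Some general techniques reduce the dependence on $n$. Fully homomorphic encryption~\cite{gentry} shrinks the communication, while every case is still processed under encryption. The compiler of Naor and Nissim~\cite{nn}, applied to Newton's method, needs tables of size exponential in the dimension $d$. Polynomial approximations to the likelihood do have sufficient statistics~\cite{aono,pass}, but degree $k$ requires $\binom{d+k}{k}$ of them, and $k$ grows with the number of correct digits. Subsampling needs about $\epsilon^{-2}$ cases for accuracy $\epsilon$, which saves nothing once $\epsilon$ is below the standard error. We know of no earlier fully secure protocol whose secure computation is polynomial in $d$, $\log n$ and $\log(1/\epsilon)$ together.

Our first theme is such a protocol (Theorem~\ref{thm:main}). It publishes its iterates, and arranges that they are distributed as
\begin{equation}\label{eq:ideal}
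\hat\beta+\nu_0Z_0,\quad \hat\beta+\nu_1Z_1,\quad\ldots,\quad\hat\beta+\nu_SZ_S ,
\end{equation}
where $\hat\beta$ is the maximum likelihood estimate, the $Z_t$ are independent standard normal vectors, and the $\nu_t$ are public numbers that decrease doubly exponentially. Such a sequence says nothing about the data beyond $\hat\beta$. The difficulty is to produce its first term before $\hat\beta$ is known. Adding noise to a Newton step is not enough, because the error of the step depends on the data, and masking it would take noise $2^\lambda$ times larger. We remove the error in distribution instead. A short branching recursion on a few random cases gives a bounded, unbiased estimate of the error, and rejection sampling converts this into a normal vector centered at $\hat\beta$ itself. Once that vector is public the owners can compute exact derivatives at it, so the next step needs far less noise.

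The random cases must be hidden even from their owners. This takes either one transfer of the data in encrypted form or private information retrieval. Our second theme is that this cost has a reason (Theorem~\ref{thm:lower}). In any unconditionally secure protocol for the same task, the messages of a party determine its entire data set.

Several of the ingredients are known. Aggarwal, Mishra and Pinkas~\cite{amp} compute a median by revealing comparisons that can be simulated from the answer, and this idea has been extended to greedy algorithms~\cite{sv}. There the answer determines the path of the algorithm, which is false for the usual multivariate optimizers. Private approximation was defined by Feigenbaum et al.~\cite{feig}. Indyk and Woodruff~\cite{iw} achieve it for distances by using hidden samples to toss coins whose bias is the exact answer, at a cost polynomial in $1/\epsilon$; see also~\cite{mm}. Branching representations of nonlinear equations are classical~\cite{mckean}, and our Poisson acceptance test comes from exact simulation of diffusions~\cite{bpr}. Multilevel methods give unbiased estimates of minimizers~\cite{bg}, but with unbounded values and heavy-tailed running times, which a small circuit cannot accommodate. That successively sharper Gaussian releases cost no more privacy than one is used in~\cite{brownian}.

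To fix notation, let the cases be $(x_i,y_i)\in\mathbb{R}^d\times\{0,1\}$ and let $\sigma(a)=1/(1+e^{-a})$. The estimate $\hat\beta$ minimizes $f(\beta)=n^{-1}\sum_i\{\log(1+e^{x_i^T\beta})-y_ix_i^T\beta\}$, whose derivatives are
\begin{equation}\label{eq:derivs}
\nabla f(\beta)=\frac1n\sum_i x_i\{\sigma(x_i^T\beta)-y_i\},\qquad
\nabla^2f(\beta)=\frac1n\sum_i\sigma'(x_i^T\beta)x_ix_i^T .
\end{equation}

Section~\ref{sec:smpc} gives the security model and states both theorems. Sections~\ref{sec:blocks} and~\ref{sec:protocol} present the primitives and the protocol, and Section~\ref{sec:security} proves security. Section~\ref{sec:lower} explains the lower bound, and Section~\ref{sec:beyond} describes extensions. The remaining proofs are in Appendices~\ref{app:protocol} and~\ref{app:lower}.

\subsubsection*{Setting}

There are $P\ge2$ parties and the data are partitioned horizontally: party $j$ holds $n_j$ complete cases. The counts $n_j$ are public. Covariates are $b$-bit fixed-point numbers. We call the pooled data \emph{admissible} if $\hat\beta$ exists and
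\begin{equation}\label{eq:promise}
\norm{x_i}\le1\ \text{ for all } i,\qquad \norm{\hat\beta}\le B,\qquad \nabla^2f(\hat\beta)\succeq\kappa^{-1}I ,
\end{equation}
where $B$ and $\kappa$ are public positive integers. The first condition is a choice of units. The last concerns the Fisher information at $\hat\beta$ only, and $\kappa$ corresponds to $R^2/\hat\lambda_{\min}$ in the error bounds of~\cite{fhn}. We assume no sampling model, and the parties' data need not resemble each other. Norms are Euclidean for vectors and spectral for matrices.

\section{Secure Multi-Party Computation}\label{sec:smpc}

Since $\hat\beta$ is a real vector, we must say which approximation to it the parties receive. Fix a security parameter $\lambda\ge2$ and a tolerance $\epsilon\le1/4$ that is a power of two. Our functionality gives every party the same vector
\begin{equation}\label{eq:functionality}
[\,\hat\beta+\epsilon Z\,]_h,\qquad Z\sim N(0,I),
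\end{equation}
where $[\cdot]_h$ rounds each coordinate to the nearest multiple of $h$, and $h$ is the largest power of two not exceeding $\epsilon4^{-\lambda}/d$. The output depends on the data through $\hat\beta$ alone. One may take $\epsilon$ as small as a numerical tolerance.

We use the standard semi-honest definition~\cite{goldreich}, on admissible inputs. For each permitted coalition there must be an efficient simulator that is given the coalition's data and the value of (\ref{eq:functionality}). The simulated view, jointly with that value, must be indistinguishable from the real view, jointly with the real output. Security is \emph{unconditional} if the two are within $2^{-\lambda}$ in total variation. For computational security, all parameters are bounded by some polynomial in $\lambda$, as usual.

We rely on three published tools. Given oblivious transfer, a sequence of randomized Boolean circuits with a hidden state can be evaluated securely against any coalition, at cost polynomial in $P$, $\lambda$ and the circuit size~\cite{goldreich}. With private channels, $P\ge3$ and one corrupted party, the same holds unconditionally~\cite{bgw}. Finally, \emph{private information retrieval} (PIR) lets a client fetch one of $n$ records from a server, with one query that computationally hides the index. We require the client's time to be polynomial in $\lambda$, $\log n$ and the record length. Such a scheme exists under the composite residuosity assumption that underlies Paillier encryption~\cite{lipmaa}.

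Throughout, $\poly$ denotes a fixed polynomial in $P,d,b,B,\kappa,\lambda,\log(1/\epsilon)$ and $\log n$.

\begin{thm}\label{thm:main}
The functionality (\ref{eq:functionality}) has a secure protocol in which the securely evaluated circuits have total size $\poly$, and each party computes its part of (\ref{eq:derivs}) in the clear at no more than $\lceil\log_2\log_2(1/\epsilon)\rceil$ public points. The only other work on the data is any one of the following.
\begin{enumerate}
\item[(a)] Each party encrypts $n$ short strings once, with a symmetric cipher, and passes them on. This assumes oblivious transfer and tolerates any coalition.
\item[(b)] Each party answers $\poly$ retrieval queries. This assumes oblivious transfer and PIR and tolerates any coalition. The total communication is $\poly$.
\item[(c)] Each party sends additive shares of its cases once. With private channels, $P\ge3$ and one corrupted party, security is unconditional.
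\end{enumerate}
\end{thm}

\begin{thm}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $n$ be a multiple of $8$, let $d\ge4\log_2n$ be a power of two, and suppose that
\[
\min(n,\lambda)\ \ge\ Cd^2\{d\log d+\log(1/\epsilon)\}.
\]
Take $n_1=n_2=n/2$, $B=1$, $\kappa=50d$ and $b=\lambda$. In every protocol for (\ref{eq:functionality}) that is unconditionally secure against party 1, that party sends at least $nd/8-2$ bits in the worst case. This holds even with trusted helpers and input-independent correlated randomness, and even if the covariates of party 1 take only the values $0$ and $1/d$.
\end{thm}

When $\epsilon$ is an inverse power of $n$, we may take $d$, $\kappa$ and $\lambda$ polylogarithmic in $n$ in Theorem~\ref{thm:lower}. On these inputs party 1 sends $O(nd)+\poly$ bits in version (c), so the bound is then tight up to a constant factor.

\section{Primitives for the Protocol}\label{sec:blocks}

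Apart from the messages of Section~\ref{sec:sample}, everything in this section happens inside a circuit, and no party sees any value or random choice. We put
\[
S_0=\lceil\log_2\log_2(1/\epsilon)\rceil,\qquad K=\lambda+\lceil\log_2(S_0+1)\rceil+C_0,\qquad D=\lceil\sqrt d+\sqrt{2K}\,\rceil+1,
\]
where the integer $C_0$ is a sufficiently large absolute constant.

\subsection{Drawing Hidden Cases}\label{sec:sample}

The circuit needs $N=\poly$ independent uniform draws from the pooled cases. An owner must not learn which of its cases were drawn, since the estimates below are unbiased only on average over the draws. The three versions of Theorem~\ref{thm:main} meet this need differently.

In version (a), each list of cases travels once through all the parties, starting with its owner, as in a mix network~\cite{chaum}. Each party permutes the list at random and encrypts every entry under its own key. We use a symmetric scheme secure against chosen plaintexts, which exists given oblivious transfer. The last party feeds the first $\min(N,n_j)$ entries of list $j$ to the circuit, all parties feed in their keys, and the circuit decrypts.

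In version (b), the circuit picks $\min(N,n_j)$ distinct random indices for each $j$ and acts as the PIR client. It outputs the queries to party $j$, who computes the answers locally and feeds them back.

In version (c), party $j$ permutes its list at random and splits it into additive shares between two other parties. These two agree on $\min(N,n_j)$ distinct random positions and feed in the shares found there.

In each version the circuit holds a sample without replacement, in random order, from every party. To make one pooled draw it chooses $j$ with probability $n_j/n$. If $e$ distinct cases of party $j$ have been used so far, it repeats a random one of them with probability $e/n_j$, and otherwise takes the next unused one. The resulting draws are independent and uniform.

\subsection{An Unbiased Estimate of the Optimizer}\label{sec:tree}

Write $a_k(t)=\sigma^{(k)}(t)/k!$. On the strip $|\mathrm{Im}\,z|\le\pi/2$ we have $\mathrm{Re}\,e^{-z}\ge0$, and hence $|\sigma(z)|\le1$. Cauchy's estimate gives
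\begin{equation}\label{eq:cauchy}
|a_k(t)|\le1\qquad\text{for all real $t$ and all $k\ge0$.}
\end{equation}
The differential equation $\sigma'=\sigma-\sigma^2$, on which the second protocol of~\cite{fhn} is built, computes these coefficients from $\sigma(t)$ through $(k+1)a_{k+1}=a_k-\sum_{j=0}^ka_ja_{k-j}$.

Fix a point $c$ near $\hat\beta$ and a matrix $A$ near $\nabla^2f(c)^{-1}$. The vector $u=\hat\beta-c$ is a fixed point of
\begin{equation}\label{eq:phi}
\begin{split}
\Phi(v)&=v-A\nabla f(c+v)\\
&=-A\nabla f(c)+\{I-A\nabla^2f(c)\}v-\sum_{k\ge2}A\,\E\big[x\,a_k(x^Tc)(x^Tv)^k\big],
\end{split}
\end{equation}
where $x$ is the covariate vector of a random case and the series converges for $\norm v<1$. A product of $k$ independent unbiased estimates is unbiased for a $k$th power, and this suggests a recursion.

Suppose we can draw independent pairs $(g,Q)$ that estimate $-A\nabla f(c)$ and $I-A\nabla^2f(c)$. To generate a vector $U$, draw independently a pair $(g,Q)$, a case $x$, and an integer $k$ with $\Pr(k=j)=4^{-j}$ for $j\ge1$ and $\Pr(k=0)=2/3$. Generate independent copies $U_1,\ldots,U_k$ recursively, and return
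\begin{equation}\label{eq:tree}
U=g+\begin{cases}
0 & k=0,\\
4\,QU_1 & k=1,\\
-4^kAx\,a_k(x^Tc)\prod_{j=1}^k x^TU_j & k\ge2.
\end{cases}
\end{equation}
The calls form a branching process with mean offspring $4/9$, so the recursion ends almost surely.

\begin{lem}\label{lem:tree}
Suppose that $\norm{c-\hat\beta}\le r\le1/(288\kappa)$, $\norm A\le2\kappa$ and $\norm{I-A\nabla^2f(c)}\le1/16$. Then $\norm{A\nabla f(c)}\le3r/2$. If also $\norm g\le2r$ and $\norm Q\le1/16$ always, then $\norm U\le3r$ and
\[
\norm{c+\E U-\hat\beta}\le2\norm{\E g+A\nabla f(c)}+2\norm{\E Q-I+A\nabla^2f(c)} .
\]
If moreover $Q=0$, then $\norm{U-g}\le288\kappa r^2$.
\end{lem}

\subsection{Sampling a Normal Vector with an Unknown Mean}\label{sec:release}

Suppose we have a point $\bar\beta$ and a source of independent copies of a vector $V$ with $\norm V\le w$. Each copy takes one run of (\ref{eq:tree}). Given $\nu\ge4Dw$, we want a draw from $N(\bar\beta+\E V,\nu^2I)$. One \emph{trial} goes as follows.
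\begin{enumerate}
\item Draw $Z\sim N(0,I)$, and reject if $\norm Z>D$.
\item Draw $J\sim\mathrm{Poisson}(1)$ and toss $J$ coins. For each coin take two fresh copies $V,V'$, and let it fall heads with probability
\begin{equation}\label{eq:coin}
\frac12+\frac{Z^TV}{\nu}-\frac{V^TV'}{2\nu^2}.
\end{equation}
\item Accept if all $J$ coins fall heads.
\end{enumerate}
A \emph{release} runs $K$ trials and publishes $\bar\beta+\nu Z$ from the first one accepted. It publishes $0$ if none is accepted, or if it would need more than $36K$ calls of (\ref{eq:tree}), recursive calls included.

\begin{lem}\label{lem:release}
The published vector is within $4\cdot2^{-K}$ of $N(\bar\beta+\E V,\nu^2I)$ in total variation.
\end{lem}

\section{The Protocol for Logistic Regression}\label{sec:protocol}

The noise levels are fixed in advance. Put
\[
\Gamma=2304\,\kappa D^3,\qquad s_t=\Gamma^{-1}2^{-2^t},\qquad\text{so that}\quad s_{t+1}=\Gamma s_t^2\le s_t/2 .
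\]
Let $S\le S_0$ be the least $t\ge0$ with $s_t\le2\epsilon$. Set $\nu_t=s_t$ for $t<S$, and define $\nu_S$ by
\begin{equation}\label{eq:precision}
\sum_{t=0}^S\nu_t^{-2}=\epsilon^{-2}.
\end{equation}
The terms with $t<S$ sum to at most $1/(3\epsilon^2)$. Hence $\epsilon\le\nu_S\le2\epsilon$, and $\nu_t\ge s_t/2$ for every $t\le S$. The protocol publishes iterates $\beta_0,\ldots,\beta_S$, after which each party outputs $[\tilde\beta]_h$, where
\begin{equation}\label{eq:output}
\tilde\beta=\sum_{t=0}^S\frac{\epsilon^2}{\nu_t^2}\,\beta_t .
\end{equation}
The number of iterations does not depend on the data, so it need not be added to the output as it is in~\cite{fhn}.

\subsection{The First Iterate}\label{sec:first}

No public point near $\hat\beta$ is available yet, so we work with subsamples alone. Put
\[
r_*=\frac1{48\Gamma D},\qquad \tau=\frac{r_*}{4\kappa},\qquad m=\big\lceil8\tau^{-2}\log(128\,\kappa\Gamma\,2^K)\big\rceil .
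\]
A \emph{batch} consists of $m$ fresh draws, and $\tilde f$ denotes the analogue of $f$ on the current batch.
\begin{enumerate}
\item On one batch, iterate $c\leftarrow c-4\nabla\tilde f(c)$ from $c=0$, for $\lceil\kappa B^2/r_*^2\rceil+1$ steps. The result $c$ stays hidden.
\item On a second batch, compute $A=\nabla^2\tilde f(c)^{-1}$.
\item Release $\beta_0$ with $\bar\beta=c$, $V=U$ and $\nu=\nu_0$. Each call of (\ref{eq:tree}) takes a fresh batch and uses $g=-A\nabla\tilde f(c)$ and $Q=I-A\nabla^2\tilde f(c)$.
\end{enumerate}

\subsection{The Corrected Newton Step}\label{sec:newton}

For $t=1,\ldots,S$ the point $c=\beta_{t-1}$ is public.
\begin{enumerate}
\item Each party computes its part of $\nabla f(c)$ and $\nabla^2f(c)$ locally, and feeds it to the circuit.
\item The circuit adds the parts, and computes $A=\nabla^2f(c)^{-1}$ and the Newton step $\Delta=-A\nabla f(c)$.
\item It releases $\beta_t$ with $\bar\beta=c+\Delta$, $V=U-\Delta$ and $\nu=\nu_t$. Here (\ref{eq:tree}) uses $g=\Delta$ and $Q=0$.
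\end{enumerate}
Steps 1 and 2 are the familiar protocol with shared iterates. Step 3 looks at no more than $36K$ cases.

\begin{lem}\label{lem:iterates}
For all admissible data, the joint law of $(\beta_0,\ldots,\beta_S)$ is within $7(S+1)2^{-K}$ of the law of (\ref{eq:ideal}) in total variation.
\end{lem}

\subsection{Computation and Communication Complexity}\label{sec:cost}

The first iterate uses $(36K+2)m+36K$ draws. Up to logarithmic factors this is $O(\kappa^4(d+K)^4K^2)$, whatever the value of $n$. All later iterates together use $36KS$ draws. Appendix~\ref{app:precision} shows that arithmetic with $\poly$ bits suffices. Each stage is therefore an algorithm with worst-case running time $\poly$. We convert it to a Boolean circuit of size $\poly$, whose evaluation hides the shape of the recursion and the index of the accepted trial. Decryption and the PIR client also have circuits of size $\poly$. This gives the costs in Theorem~\ref{thm:main}.

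\section{Security Guarantees}\label{sec:security}

We now complete the proof of Theorem~\ref{thm:main}. By the composition theorem for semi-honest protocols~\cite{goldreich}, we may suppose that a trusted party evaluates the circuits. The view of a coalition that omits at least one party then consists of its own data and coins, the messages of Section~\ref{sec:sample}, and the iterates.

We first separate the sampling messages from the draws. In version (a), let the trusted party obtain the cases directly from the data and the permutations, without decrypting. This changes nothing, and the honest keys are now used only for encryption. We may therefore replace every ciphertext made by an honest party with an encryption of zeros. Every list passes through an honest party, whose permutation no longer affects any message. In version (b), we likewise let the trusted party read the cases directly, and then replace every query with a query for the first index. Both replacements are computationally undetectable. In version (c) no replacement is needed. The corrupted party sees only uniform shares and positions, and for each list it lacks either the permutation or the positions.

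In all three versions the sampling messages can now be generated from the coalition's data and coins, and all of these are independent of the draws. So Lemma~\ref{lem:iterates} lets us replace the iterates with the sequence (\ref{eq:ideal}), independent of the rest of the view.

It remains to generate (\ref{eq:ideal}) from the output. By (\ref{eq:precision}) the weights in (\ref{eq:output}) sum to one, and $\tilde\beta\sim N(\hat\beta,\epsilon^2I)$. Also $\mathrm{Cov}(\beta_t,\tilde\beta)=\epsilon^2I$ for each $t$. The residuals $\beta_t-\tilde\beta$ are thus jointly independent of $\tilde\beta$, and their law does not involve $\hat\beta$. Given $\tilde\beta$, the simulator draws fresh normal vectors $Z_t'$ and sets
\begin{equation}\label{eq:sim}
\beta_t=\tilde\beta+\nu_tZ'_t-\sum_{j=0}^S\frac{\epsilon^2}{\nu_j}Z'_j .
\end{equation}
This reproduces the joint law of the iterates and $\tilde\beta$ exactly.

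The simulator is actually given $[\tilde\beta]_h$, and it uses a uniform point of the corresponding grid cell in (\ref{eq:sim}). Averaging a normal density of standard deviation $\epsilon$ over cells of width $h$ moves it by at most $h/\epsilon$ in total variation, so this costs at most $dh/\epsilon\le4^{-\lambda}$. Together with Lemma~\ref{lem:iterates} and Appendix~\ref{app:precision}, the total statistical error is $4^{-\lambda}+O((S+1)2^{-K})\le2^{-\lambda}$. Since we have simulated the view jointly with the output, correctness follows as well. \qed

\section{The Price of Unconditional Security}\label{sec:lower}

For linear regression, a party can send $O(d^2(b+\log n))$ bits to a trusted helper and obtain perfect security. Theorem~\ref{thm:lower} says that logistic regression admits nothing similar. As in the lower bounds of~\cite{cgks,dln}, we show that the transcript determines the input. The way it does so is particular to our functionality.

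Give party 1 a set $\cD$ of covariate vectors, each occurring once with either response. Let party 2 control a small linear term $\theta$ in the objective. The estimate $\beta_\cD(\theta)$ is then an odd function of $\theta$. For any transcript, the likelihood ratio between two values of $\theta$ can be computed without knowing $\cD$. Security forces this ratio to match the likelihood ratio $L_\theta$ of the normal output, and
\begin{equation}\label{eq:key}
-\epsilon^2\log(L_\theta L_{-\theta})=\norm{\beta_\cD(\theta)}^2 .
\end{equation}
A single run with $\theta=0$ therefore reveals $\norm{\beta_\cD(\theta)}$ for all small $\theta$. Now $\beta_\cD$ is the gradient of the convex conjugate of the objective, and the norm of this gradient determines the conjugate. So the transcript determines the objective near the origin, and with it $\cD$. Appendix~\ref{app:lower} makes each step quantitative.

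\section{Beyond the Logistic Coefficients}\label{sec:beyond}

Standard errors can be released in the same way. Suppose $\epsilon\le1/(576\kappa D)$, and make one more local pass at $c=\beta_S$, with $r=D\nu_S$. Draw $k$, $x$ and $U_1,\ldots,U_k$ as in Section~\ref{sec:newton}. Let $V=0$ if $k=0$, and otherwise let
\[
V=4^k(k+1)\,a_{k+1}(x^Tc)\,xx^T\prod_{j=1}^kx^TU_j .
\]
The Taylor series of $\sigma'$ gives $\E V=\nabla^2f(\hat\beta)-\nabla^2f(c)$. The Frobenius norm of $V$ is at most $(k+1)(12r)^k\le24r$. Lemma~\ref{lem:release}, in dimension $d^2$, then publishes the Fisher information with independent normal errors of size $O((d+K)^{3/2}\epsilon)$, and reveals nothing else.

A ridge penalty $\gamma\norm\beta^2/2$ with $0<\gamma\le1$ adds known terms to the gradients and Hessians, and changes only constants in the proofs. Every data set with $\norm{x_i}\le1$ is then admissible, with $B=\kappa=\lceil1/\gamma\rceil$. For suitable $\epsilon$, (\ref{eq:functionality}) becomes the Gaussian form of the output perturbation of Chaudhuri and Monteleoni~\cite{cm}, so the same protocol also limits what the output reveals. The construction further applies to other convex losses in $x^T\beta$, provided that the derivative is bounded and analytic on a strip and has efficiently computable Taylor coefficients.

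The restriction to horizontal partitioning is necessary. If one party holds a single binary covariate and the other holds the responses, then $\hat\beta=\mathrm{logit}(\sum_ix_iy_i/\sum_ix_i)$. Finding this to within a small multiple of $n^{-1/2}$ solves the gap-Hamming problem, which takes $\Omega(n)$ communication even without privacy~\cite{cr}. The general additive sharing of~\cite{fhn} includes this case.

\section{Conclusion}

When the parties hold complete cases, full cryptographic security does not require hidden iterates. A small random correction makes the path of Newton's method simulable from its result, and the sums over the data can then be computed in the clear. The communication can also be made polylogarithmic in $n$, but only under a computational assumption.

These are asymptotic results, and we have not implemented the protocol. The corrected Newton steps are light. Our bound for the first iterate is a large polynomial, which would have to be reduced before the method competes at ordinary sample sizes. The guarantees are for semi-honest parties and admissible data, and protection against a party that misreports its local sums remains open.

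\appendix
\section{Theoretical Validity of the Protocol}\label{app:protocol}

Since $|\sigma''|\le1$ and $\norm{x_i}\le1$, the Hessian of $f$ is $1$-Lipschitz. The same is true of every batch objective $\tilde f$. We also use the Gaussian tail bound $\Pr(\norm Z>D-1)\le e^{-K}$.

\subsection{The Primitives}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
On the ball $\norm v\le3r$, the derivative $I-A\nabla^2f(c+v)$ of $\Phi$ has norm at most $1/16+6\kappa r\le1/2$. The fixed point $u=\hat\beta-c$ lies in this ball, so
\[
\norm{A\nabla f(c)}=\norm{\Phi(0)}\le\norm u+\norm{\Phi(0)-\Phi(u)}\le3r/2 .
\]

We bound $U$ by induction on the finite recursion tree. Suppose $\norm{U_j}\le3r$ for all $j$. When $k=1$, the term added to $g$ has norm at most $3r/4$. When $k\ge2$, by (\ref{eq:cauchy}) it has norm at most
\[
2\kappa(12r)^k\le288\kappa r^2\le r .
\]
Hence $\norm U\le3r$, and the claim for $Q=0$ follows too.

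Let $\bar u=\E U$. Given $(g,Q,x,k)$, the $U_j$ are independent with mean $\bar u$. The factors $4^k$ in (\ref{eq:tree}) cancel the probabilities of $k$. Comparing with (\ref{eq:phi}), we obtain
\[
\bar u=\Phi(\bar u)+e_0+e_1\bar u,\qquad e_0=\E g+A\nabla f(c),\quad e_1=\E Q-I+A\nabla^2f(c).
\]
Subtract $u=\Phi(u)$ and use $\norm{\bar u}\le3r\le1$. This gives $\norm{\bar u-u}\le\frac12\norm{\bar u-u}+\norm{e_0}+\norm{e_1}$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:release}]
Ignore the limit on the number of calls for the moment. When $\norm Z\le D$, the last two terms of (\ref{eq:coin}) have total size at most $1/4+1/32$, so (\ref{eq:coin}) is a probability. Put $v=\E V$ and $\Lambda(z)=z^Tv/\nu-\norm v^2/(2\nu^2)$. Given $Z$, the coins are independent, each with probability $1/2+\Lambda(Z)$ of heads. All $J$ of them fall heads with probability $\exp\{\Lambda(Z)-1/2\}$. If $\varphi$ is the standard normal density, an accepted $Z$ therefore has sub-density
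\[
e^{-1/2}\varphi(z)e^{\Lambda(z)}1\{\norm z\le D\}=e^{-1/2}\varphi(z-v/\nu)\,1\{\norm z\le D\}.
\]
As $\norm{v/\nu}\le1$, the indicator removes at most $e^{-K}$ of the mass of $N(v/\nu,I)$. So the accepted $\bar\beta+\nu Z$ is within $e^{-K}$ of the target. A trial is accepted with probability at least $e^{-1/2}(1-e^{-K})\ge1/2$, and all $K$ trials fail with probability at most $2^{-K}$.

We now count the calls. The number of coins is dominated by a Poisson variable of mean $K$, which exceeds $4K$ with probability at most $e^{-K}(e/4)^{4K}\le2^{-K}$. Otherwise at most $8K$ recursion trees are needed. Explore $8K$ independent trees one call at a time. If they contain more than $36K$ calls, then the first $36K$ values of $k$ sum to more than $28K$. Since $\E2^k=5/3$ and $(5/6)^4<1/2$, Markov's inequality bounds the probability of this by
\[
(5/3)^{36K}2^{-28K}=2^{8K}(5/6)^{36K}\le2^{-K}.
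\]
The four errors sum to at most $4\cdot2^{-K}$.
\end{proof}

\subsection{The Law of the Iterates}

\begin{proof}[Proof of Lemma~\ref{lem:iterates}]
We begin with $\beta_0$. Note that $\tau\le r_*\le1/(288\kappa)$. Call a batch \emph{accurate} at a point if its gradient and Hessian there are both within $\tau$ of those of $f$. In a Hilbert space, the mean of $m$ independent centered vectors of norm at most $2$ exceeds $\tau$ in norm with probability at most $2e^{-m\tau^2/8}$~\cite{pinelis}. We apply this to the gradient, and to the Hessian in Frobenius norm. A batch is thus inaccurate at a point chosen independently of it with probability at most
\[
p=4e^{-m\tau^2/8}\le2^{-K}/(32\kappa\Gamma).
\]

Suppose the first batch is accurate at $\hat\beta$. Within distance $r_*$ of $\hat\beta$, the eigenvalues of its Hessian are at least $1/\kappa-\tau-r_*\ge3/(4\kappa)$. For $\norm v=r_*$ we therefore have
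\[
\tilde f(\hat\beta+v)-\tilde f(\hat\beta)\ge-\tau r_*+\frac{3r_*^2}{8\kappa}=\frac{r_*^2}{8\kappa}.
\]
By convexity the same lower bound holds for $\norm v\ge r_*$. The function $\tilde f$ is convex with $\nabla^2\tilde f\preceq I/4$, so the standard bound for $T$ steps of gradient descent gives $\tilde f(c)-\tilde f(\hat\beta)\le B^2/(8T)$. This is less than $r_*^2/(8\kappa)$ for our $T$, and hence $\norm{c-\hat\beta}\le r_*$.

Suppose next that the second batch is accurate at $c$. Then $\norm A\le2\kappa$ and $\norm{I-A\nabla^2f(c)}\le2\kappa\tau\le1/16$. Condition on such $c$ and $A$. By the first part of Lemma~\ref{lem:tree}, each further batch that is accurate at $c$ yields
\[
\norm g\le3r_*/2+2\kappa\tau=2r_*,\qquad\norm Q\le4\kappa\tau\le1/16 .
\]
For the analysis only, replace $(g,Q)$ with $(0,0)$ whenever its batch is inaccurate. The release uses at most $36K$ batches. The probability that a replacement occurs, or that one of the first two batches is inaccurate, is at most $(36K+2)p\le2^{-K}$.

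The original $g$ and $Q$ are unbiased and have norm at most $2\kappa$, so the replacement moves each mean by at most $2\kappa p$. Lemma~\ref{lem:tree} now gives $\norm U\le3r_*$ and $\norm{c+\E U-\hat\beta}\le8\kappa p$. Lemma~\ref{lem:release} applies, because $\nu_0\ge s_0/2=1/(4\Gamma)=4D\cdot3r_*$. Moving the mean of the normal law to $\hat\beta$ costs at most $8\kappa p/\nu_0\le2^{-K}$ in total variation. Altogether, $\beta_0$ is within $6\cdot2^{-K}$ of $N(\hat\beta,\nu_0^2I)$.

Now let $1\le t\le S$ and put $r=Ds_{t-1}\le1/(288\kappa)$. Condition on any earlier iterates for which $c=\beta_{t-1}$ satisfies $\norm{c-\hat\beta}\le r$. Then $\nabla^2f(c)\succeq I/(2\kappa)$, and Lemma~\ref{lem:tree} applies with $g=\Delta$ and $Q=0$. It gives
\[
c+\Delta+\E V=\hat\beta,\qquad\norm V\le288\kappa r^2 .
\]
Moreover $\nu_t\ge s_t/2=\Gamma s_{t-1}^2/2=4D\cdot288\kappa r^2$. The draws used in this step are fresh, so by Lemma~\ref{lem:release} the conditional law of $\beta_t$ is within $4\cdot2^{-K}$ of $N(\hat\beta,\nu_t^2I)$.

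Finally, couple the iterates with (\ref{eq:ideal}) one at a time. In (\ref{eq:ideal}) the condition $\norm{\beta_{t-1}-\hat\beta}\le(D-1)s_{t-1}$ fails with probability at most $e^{-K}$. The coupling therefore fails with probability at most $(6+5S)2^{-K}$.
\end{proof}

\subsection{Finite Precision}\label{app:precision}

Each iterate is published after rounding to a grid of width $h'$, the largest power of two not exceeding $h2^{-K}/d$. The simulator rounds (\ref{eq:sim}) in the same way. Rounding moves $\beta_t$ by less than $\nu_t$. The preceding proof leaves this much room, since it allows distance $D\nu_t$ and its tail bound uses $(D-1)\nu_t$. It therefore applies to the rounded iterates and the rounded sequence (\ref{eq:ideal}). Rounding the iterates changes $[\tilde\beta]_h$ only if some coordinate of $\tilde\beta$ lies within $h'$ of a cell boundary. This has probability $O(dh'/h)=O(2^{-K})$.

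Next consider the arithmetic in one stage, outside the failure events already counted. There are $\poly$ sums, products and real evaluations of $\sigma$, and one inversion of a matrix with eigenvalues at least $1/(2\kappa)$. All values are at most $2^{\poly}$, and each operation has Lipschitz constant at most $2^{\poly}$ near its exact arguments. Working with $\poly$ bits thus keeps every error below any prescribed $\zeta=2^{-\poly}$. The local sums need only be supplied to the same precision. The random variables can be generated to that precision in time $\poly$, except with probability $2^{-K}$.

The discontinuous operations are the coin tosses, the tests $\norm Z\le D$ and the rounding of $\bar\beta+\nu Z$. Each compares a uniform variable, or one of the $K$ normal proposals, with thresholds that are independent of it. For small enough $\zeta$, the probability that an arithmetic error changes any outcome in the stage is at most $2^{-K}$. Finite precision thus adds $O((S+1)2^{-K})$ in total variation.

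\section{Proof of the Lower Bound}\label{app:lower}

\subsection{The Instances}

Let $k=d/2$, which is even. Party 1 chooses a set $\cD$ of $n/4$ vectors in $\{0,1/d\}^d$, each with exactly $k$ nonzero entries. It holds each vector once with response $0$ and once with response $1$. Since $\binom dk\ge2^d/(d+1)$ and $d\ge4\log_2n$, the number of choices is at least $\{4\binom dk/n\}^{n/4}\ge2^{nd/8}$. With $\kappa=50d$, put
\[
\rho=\frac{\epsilon}{\kappa n},\qquad\alpha=\frac{\rho}{(2d)^d},\qquad\eta=\frac{(\alpha/4)^k}{n},\qquad b'=\Big\lceil\log_2\frac{16\kappa\sqrt d}{\eta^2}\Big\rceil .
\]
Then $b'=O(d\{d\log d+\log(1/\epsilon)\})$. By taking $C$ large, we can make $db'$ an arbitrarily small fraction of both $n$ and $\lambda$.

For each $l\le d$ and $1\le j\le b'$, party 2 holds two cases with covariate vector $2^{-j}e_l$ and responses of its choice. Its other cases, at least $n/4$ of them, are pairs $(e_l,0),(e_l,1)$, with at least $n/(16d)$ pairs for each $l$. Let $\psi(t)=\log(2\cosh(t/2))$, so that $\log(1+e^t)-yt=\psi(t)-(y-\frac12)t$. Then
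\[
f(\beta)=F_\cD(\beta)-\theta^T\beta,\qquad F_\cD(\beta)=\frac1n\sum_i\psi(x_i^T\beta).
\]
Through its responses, party 2 can set each coordinate of $\theta$ to any multiple of $2^{-b'}/n$ in $(-1/n,1/n)$. Let $\Theta$ be the set of these $\theta$ with $\norm\theta\le\rho$. It is symmetric about $0$, and $|\Theta|\le2^{(b'+1)d}$.

The function $F_\cD$ is even and convex, with $F_\cD(0)=\log2$ and $\nabla^2F_\cD\preceq I/4$. On the unit ball, $\nabla^2F_\cD\succeq\sigma'(1)I/(8d)\succeq I/\kappa$. For $\norm\theta\le\rho$, the minimizer $\beta_\cD(\theta)$ is therefore odd and $\kappa$-Lipschitz in $\theta$, and it satisfies
\begin{equation}\label{eq:betatheta}
\norm{\beta_\cD(\theta)}\le\kappa\rho\le\epsilon,\qquad\theta^T\beta_\cD(\theta)\ge4\norm\theta^2 .
\end{equation}
In particular all of these instances are admissible. Write $\Psi_\cD(\theta)=\norm{\beta_\cD(\theta)}^2$.

\begin{lem}\label{lem:separate}
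If $\cD\ne\cD'$, then $|\Psi_\cD(\theta)-\Psi_{\cD'}(\theta)|\ge\eta^2/4$ for some $\theta\in\Theta$.
\end{lem}

\begin{proof}
Pick a vector $x$ that lies in just one of the two sets. Apply to $F_\cD-F_{\cD'}$, at the origin, one forward difference of step $\alpha d$ in each of the $k$ coordinates where $x$ is nonzero. Every other vector in either set vanishes in one of these coordinates, so its term is annihilated. What remains is $\pm(2/n)\alpha^k\sigma^{(k-1)}(\xi)$ for some $\xi\in[0,k\alpha]$.

Because $k$ is even, $2^k|\sigma^{(k-1)}(0)|$ is a tangent number, and so a positive integer. By (\ref{eq:cauchy}),
\[
|\sigma^{(k-1)}(\xi)|\ge2^{-k}-k!\,k\alpha\ge2^{-k-1}.
\]
The difference is a signed sum over $2^k$ points of norm at most $\rho$. At one of them, say $\beta^\circ$, the two objectives differ by at least $\eta$. Without loss of generality $F_{\cD'}(\beta^\circ)\ge F_\cD(\beta^\circ)+\eta$.

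Let $G=F_\cD^*-F_{\cD'}^*$, where $F^*(\theta)=\max_\beta\{\theta^T\beta-F(\beta)\}$. Then $G(0)=0$ and $\nabla G=\beta_\cD-\beta_{\cD'}$, so $|G(\theta)|\le\norm\theta$ for $\norm\theta\le\rho$. The point $\theta^\circ=\nabla F_{\cD'}(\beta^\circ)$ has norm at most $\rho$. Using $\beta^\circ$ in both maxima shows that $G(\theta^\circ)\ge\eta$.

Follow the flow $\dot\theta=-\beta_\cD(\theta)-\beta_{\cD'}(\theta)$ from $\theta^\circ$. By (\ref{eq:betatheta}) we have $\norm{\theta(t)}\le\rho e^{-8t}$, while
\[
\frac{d}{dt}G(\theta(t))=\Psi_{\cD'}(\theta(t))-\Psi_\cD(\theta(t)).
\]
By time $\log(1/\eta)$ the value of $G$ has fallen below $\eta/2$. Somewhere along the way, therefore, $|\Psi_\cD-\Psi_{\cD'}|\ge\eta/(2\log(1/\eta))\ge\eta^2/2$. Round this point toward zero, coordinate by coordinate, to a point of $\Theta$. It moves by at most $\sqrt d\,2^{-b'}$. Each $\Psi$ is $2\kappa$-Lipschitz, so the difference changes by at most $\eta^2/4$.
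\end{proof}

\subsection{Recovering the Data from the Transcript}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Merge party 2 and all helpers into one opponent, whose input is $\theta\in\Theta$. Let $\omega$ consist of the coins of party 1 and its part of the correlated randomness. Let $M$ be the transcript between party 1 and the opponent, with self-delimiting messages. The probability of $(\omega,M)$ factors as
\[
1\{\text{party 1's messages in $M$ agree with }(\cD,\omega)\}\cdot q_\theta(\omega,M),
\]
where $q_\theta$ does not depend on $\cD$.

Fix $\cD$ and put $\delta=2^{-\lambda}$. Let $\mu_\theta$ be the real law of party 1's view and output $y$, and let $\tilde\mu_\theta$ be the simulated law. Wherever $\mu_0>0$ we have $\mu_\theta/\mu_0=q_\theta/q_0$. The simulator sees only $\cD$ and $y$, so $\tilde\mu_\theta=L_\theta(y)\tilde\mu_0$, where $L_\theta(y)$ is the likelihood ratio of the value $y$ of (\ref{eq:functionality}) under $\theta$ and under $0$. Since $\beta_\cD(0)=0$ and $\norm{\beta_\cD(\theta)}\le\epsilon$, comparing the normal densities across one grid cell gives
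\begin{equation}\label{eq:lr}
\Big|\log L_\theta(y)-\frac{y^T\beta_\cD(\theta)-\Psi_\cD(\theta)/2}{\epsilon^2}\Big|\le\frac{\sqrt d\,h}{\epsilon}\le\delta .
\end{equation}

Let $\mathcal E$ be the event $\norm y\le3\epsilon\sqrt d$. By Markov's inequality and security, $\mu_0(\mathcal E)\ge3/4$. On $\mathcal E$ we have $|\log L_\theta|\le4\sqrt d$, and hence
\[
\sum_{\mathcal E}\Big|\frac{\mu_\theta}{L_\theta}-\mu_0\Big|\le e^{4\sqrt d}\sum|\mu_\theta-\tilde\mu_\theta|+\sum|\tilde\mu_0-\mu_0|\le4e^{4\sqrt d}\delta .
\]
So the $\mu_0$-probability that $\mathcal E$ holds and $|q_\theta/(L_\theta q_0)-1|>\sqrt\delta$ is at most $4e^{4\sqrt d}\sqrt\delta$. For large $C$, the sum of these probabilities over $\Theta$ is at most $1/4$.

Thus, with $\mu_0$-probability at least $1/2$, every ratio $q_\theta/(L_\theta q_0)$ is within $\sqrt\delta$ of one. Add the logarithms for $\theta$ and $-\theta$. The terms of (\ref{eq:lr}) that involve $y$ cancel, and we obtain the quantitative form of (\ref{eq:key}):
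\[
-\epsilon^2\log\frac{q_\theta\,q_{-\theta}}{q_0^2}=\Psi_\cD(\theta)+O(\sqrt\delta)\qquad\text{for all }\theta\in\Theta .
\]
The left side is a function of $(\omega,M)$ and $\theta$ alone, and the error is below $\eta^2/8$ for large $C$. By Lemma~\ref{lem:separate} there is a single decoder that, for every $\cD$, recovers $\cD$ from $(\omega,M)$ with probability at least $1/2$ when $\theta=0$.

By averaging, we can fix all of the randomness so that the decoder succeeds for at least half of the sets $\cD$. The transcript is then determined by the bits that party 1 sends. These bits must form at least $2^{nd/8-1}$ different strings, and one of them has length at least $nd/8-2$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{agarwal} A. Agarwal, S. Peceny, M. Raykova, P. Schoppmann and K. Seth. Communication-efficient secure logistic regression. \emph{IEEE EuroS\&P}, 2024.

\bibitem{amp} G. Aggarwal, N. Mishra and B. Pinkas. Secure computation of the $k$th-ranked element. \emph{EUROCRYPT}, 2004.

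\bibitem{aono} Y. Aono, T. Hayashi, L. T. Phong and L. Wang. Scalable and secure logistic regression via homomorphic encryption. \emph{CODASPY}, 2016.

\bibitem{bgw} M. Ben-Or, S. Goldwasser and A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. \emph{STOC}, 1988.

\bibitem{bpr} A. Beskos, O. Papaspiliopoulos and G. O. Roberts. Retrospective exact simulation of diffusion sample paths with applications. \emph{Bernoulli}, 12, 2006.

\bibitem{bg} J. Blanchet and P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. \emph{Winter Simulation Conference}, 2015.

\bibitem{cr} A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of gap-Hamming-distance. \emph{SIAM Journal on Computing}, 41, 2012.

\bibitem{cm} K. Chaudhuri and C. Monteleoni. Privacy-preserving logistic regression. \emph{NIPS}, 2008.

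\bibitem{chaum} D. Chaum. Untraceable electronic mail, return addresses, and digital pseudonyms. \emph{Communications of the ACM}, 24, 1981.

\bibitem{cgks} B. Chor, O. Goldreich, E. Kushilevitz and M. Sudan. Private information retrieval. \emph{Journal of the ACM}, 45, 1998.

\bibitem{dln} I. Damg{\aa}rd, K. G. Larsen and J. B. Nielsen. Communication lower bounds for statistically secure MPC, with or without preprocessing. \emph{CRYPTO}, 2019.

\bibitem{feig} J. Feigenbaum, Y. Ishai, T. Malkin, K. Nissim, M. Strauss and R. Wright. Secure multiparty computation of approximations. \emph{ACM Transactions on Algorithms}, 2, 2006.

\bibitem{fhn} S. E. Fienberg, R. J. Hall and Y. Nardi. Achieving both valid and secure logistic regression analysis on aggregated data from different private sources. arXiv:1111.7277, 2011.

\bibitem{fns} S. E. Fienberg, Y. Nardi and A. B. Slavkovi\'c. Valid statistical analysis for logistic regression with multiple sources. In \emph{Protecting Persons While Protecting the People}, Springer, 2009.

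\bibitem{gentry} C. Gentry. Fully homomorphic encryption using ideal lattices. \emph{STOC}, 2009.

\bibitem{goldreich} O. Goldreich. \emph{Foundations of Cryptography, Volume 2: Basic Applications}. Cambridge University Press, 2004.

\bibitem{pass} J. Huggins, R. Adams and T. Broderick. PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. \emph{NIPS}, 2017.

\bibitem{iw} P. Indyk and D. Woodruff. Polylogarithmic private approximations and efficient matching. \emph{TCC}, 2006.

\bibitem{lipmaa} H. Lipmaa. An oblivious transfer protocol with log-squared communication. \emph{Information Security Conference}, 2005.

\bibitem{mm} A. Madeira and S. Muthukrishnan. Functionally private approximations of negligibly-biased estimators. \emph{FSTTCS}, 2009.

\bibitem{mckean} H. P. McKean. Application of Brownian motion to the equation of Kolmogorov--Petrovskii--Piskunov. \emph{Communications on Pure and Applied Mathematics}, 28, 1975.

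\bibitem{secureml} P. Mohassel and Y. Zhang. SecureML: a system for scalable privacy-preserving machine learning. \emph{IEEE Symposium on Security and Privacy}, 2017.

\bibitem{nn} M. Naor and K. Nissim. Communication preserving protocols for secure function evaluation. \emph{STOC}, 2001.

\bibitem{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22, 1994.

\bibitem{sv} a. shelat and M. Venkitasubramaniam. Secure computation from millionaire. \emph{ASIACRYPT}, 2015.

\bibitem{brownian} J. Whitehouse, A. Ramdas, Z. S. Wu and R. Rogers. Brownian noise reduction: maximizing privacy subject to accuracy constraints. \emph{NeurIPS}, 2022.

\bibitem{glore} Y. Wu, X. Jiang, J. Kim and L. Ohno-Machado. Grid Binary LOgistic REgression (GLORE): building shared models without sharing data. \emph{Journal of the American Medical Informatics Association}, 19, 2012.

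\bibitem{privlogit} W. Xie, Y. Wang, S. M. Boker and D. E. Brown. PrivLogit: efficient privacy-preserving logistic regression by tailoring numerical optimizers. arXiv:1611.01170, 2016.

\end{thebibliography}

\end{document}
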